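\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathrm{E}}
\newcommand{\DF}{D_{\mathcal{F}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Exact Minimax Rates for Representative Domain Adaptation with the Squared Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
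In this paper, we determine how far the bounds of Zhang, Zhang, Fan and Ye for representative domain adaptation can be improved for linear least squares. The learner has labeled data from $K$ sources, each within a known integral probability metric of the target, together with labeled and unlabeled target data. Nothing else is assumed beyond boundedness. We find the minimax excess risk over all learners, up to absolute constants, as a function of the dimension $d\geq2$, the norm bound $B\geq1$, the $K$ distances and all the sample sizes. Two features of the answer are unexpected. First, a source at distance zero is not as good as the target: for large $N$, a sample of size $N$ from it gives excess risk $dB^2/N$ instead of $d/N$. Unlabeled target data close this gap, through five polynomial regimes, although the discrepancy distance is already zero. Second, the distance of a large source can enter the rate through a geometric mean instead of additively. In one example, any two of three data sets leave a constant excess risk, and so does weighted empirical risk minimization on all three, while the optimal excess risk is of order $\sqrt{d/n}$. The new rates are attained by solving a convex program and clipping the resulting predictor.
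\end{abstract}

\section{Introduction}

A generalization bound for domain adaptation usually has two parts. One measures the difference between the domains, and the other is the estimation error that would be present even if training and test data had the same distribution \citep{BenDavid10,Mansour09}. Such bounds suggest a simple picture: a source example is as good as a target example, apart from an additive charge for the distance between the two domains.

\citet{Zhang14} developed this picture for {\it representative domain adaptation}, in which the learner has $N_k$ examples from each of $K$ sources $S_k$ and $N_T$ examples from the target $T$. Their learner minimizes a convex combination of empirical risks, with weight $\tau$ on the target and $(1-\tau)w_k$ on $S_k$. They measure distance by the integral probability metric $\DF$ of the loss class, and they bound the uniform deviation of the combined empirical risk by
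\begin{equation}\label{eq:source}
(1-\tau)\sum_{k=1}^Kw_k\DF(S_k,T)+\mbox{a complexity term}.
\end{equation}
When all the distances vanish, \eqref{eq:source} becomes the classical same-distribution bound, of order $N^{-1/2}$ in the total sample size. They also propose Bennett-type versions with rate $o(N^{-1/2})$. For the uniform deviation at a fixed confidence level, such a rate is ruled out by the central limit theorem, applied to any one loss function of positive variance. For the excess risk, which is what \eqref{eq:source} is meant to control, faster rates are possible, and it is not clear that either part of \eqref{eq:source} has the right form.

This paper settles the question for linear least squares, which is the problem used in the experiments of \citet{Zhang14}. We also allow unlabeled target data, as the literature on the discrepancy distance does.

\subsection{Overview of Main Results}

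Let the inputs lie in the unit ball of $\mathbb{R}^d$ and the labels in $[-1,1]$, and let the benchmark be the best linear predictor of norm at most $B$. Suppose that $\DF(S_k,T)\leq\Delta_k$ and that $U$ unlabeled target inputs are available. Let $N(\delta)$ be the total size of the sources with $\Delta_k\leq\delta$, and put
\begin{equation}\label{eq:rho}
\rho(n):=\min\Big\{\frac{dB^2}{n},\ \frac{B}{\sqrt n}+\frac{B^2}{n}\Big\},\qquad
s(\delta):=\frac{d}{\min\{N(\delta),U\}}.
\end{equation}
Define
\begin{equation}\label{eq:rates}
\begin{aligned}
\rho_T&:=\min\Big\{\frac{d}{N_T},\frac{B}{\sqrt{N_T}}\Big\}, &
\rho_S&:=\min_{\delta\geq0}\big\{\delta+\rho(N(\delta))\big\},\\
\kappa&:=\min\Big\{\rho_S,\frac{B^2}{U}\Big\}, &
\rho_U&:=\min_{\delta\geq0}\big\{\delta+s(\delta)+\sqrt{\kappa\,s(\delta)}\big\},
\end{aligned}
\end{equation}
where a fraction with denominator zero is $+\infty$. Our main result, Theorem \ref{thm:main}, states that the minimax excess risk over all learners is
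\[
\min\{1,\rho_T,\rho_S,\rho_U\}
\]
up to absolute constants. There are no logarithmic factors and no conditions relating the sample sizes. The formula departs from the picture behind \eqref{eq:source} in three ways.
\begin{itemize}
\item {\it Distance zero does not give the same-distribution rate.} Examples from a source with $\DF(S,T)=0$ can be worth a factor $B^2$ less than target examples. This holds for every learner, including nonlinear ones.
\item {\it Unlabeled target data improve the minimax rate by polynomial factors.} They do so even when the discrepancy distance is zero, so that reweighting has no discrepancy to remove.
\item {\it Sources at different distances serve different purposes.} The formula for $\rho_U$ contains two separate minimizations over $\delta$, one of them inside $\kappa$. The distance chosen there appears only in the geometric mean $\sqrt{\kappa s}$. No choice of $\tau$ and ${\bf w}$ in the learner of \citet{Zhang14} achieves this.
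\end{itemize}
The main work is the matching pair of bounds for $\rho_U$.

\subsection{Organization of the Paper}

Section \ref{sec:setup} states the problem, and Section \ref{sec:IPM} expresses the integral probability metric through moments. Section \ref{sec:est} defines the estimator. Section \ref{sec:bounds} states the upper and lower bounds, and Section \ref{sec:rate} works out their consequences. Section \ref{sec:prior} discusses earlier work, and Section \ref{sec:conc} concludes. Appendix \ref{app:ineq} contains four auxiliary inequalities, and Appendix \ref{app:proof} proves the main results.

\section{Problem Setup}\label{sec:setup}

Fix an integer $d\geq2$ and a number $B\geq1$. A {\it domain} is a distribution of $z=(x,y)$ on $\{x\in\mathbb{R}^d:\|x\|\leq1\}\times[-1,1]$. We write $\E^{(P)}$ for the expectation under a domain $P$, and $\E$ for the expectation over the training data. The loss class and its integral probability metric are
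\[
\mathcal{F}:=\big\{(x,y)\mapsto(\ip{v}{x}-y)^2:\|v\|\leq B\big\},\qquad
\DF(S,T):=\sup_{f\in\mathcal{F}}\big|\E^{(S)}f-\E^{(T)}f\big|.
\]
The learner receives the following independent data:
\begin{itemize}
\item $N_k\geq1$ i.i.d. examples from $S_k$, for each $1\leq k\leq K$;
\item $N_T\geq0$ i.i.d. examples from $T$;
\item $U\geq0$ i.i.d. inputs from $T$ without labels.
\end{itemize}
The setting of \citet{Zhang14} is $U=0$. The learner knows $B$ and numbers $\Delta_k\geq0$ with $\DF(S_k,T)\leq\Delta_k$. It may be randomized, and it may output any measurable function $\widehat g:\mathbb{R}^d\to\mathbb{R}$. The excess risk of $\widehat g$ is
\[
\Ex(\widehat g):=\E^{(T)}(\widehat g(x)-y)^2-\min_{\|v\|\leq B}\E^{(T)}(\ip{v}{x}-y)^2 .
\]
The quantity that we study is
\[
\MM:=\inf_{\widehat g}\ \sup\big\{\E\,\Ex(\widehat g):\ \DF(S_k,T)\leq\Delta_k\mbox{ for }1\leq k\leq K\big\},
\]
where the infimum is over learners and the supremum is over domains $S_1,\dots,S_K,T$.

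We write $\cS(\delta)$ for the pooled sample of the sources with $\Delta_k\leq\delta$, so that $|\cS(\delta)|=N(\delta)$, and $\cU$ for the unlabeled sample. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

\section{Integral Probability Metric}\label{sec:IPM}

For a domain $P$, let $\Sigma_P:=\E^{(P)}xx^\top$ and $b_P:=\E^{(P)}yx$. Matrices carry the operator norm.

\begin{lemma}\label{lem:IPM}
For any domains $S$ and $T$,
\[
2B\|b_S-b_T\|\leq\DF(S,T),\qquad B^2\|\Sigma_S-\Sigma_T\|\leq2\DF(S,T).
\]
If $\E^{(S)}y^2=\E^{(T)}y^2$, then $\DF(S,T)\leq B^2\|\Sigma_S-\Sigma_T\|+2B\|b_S-b_T\|$.
\end{lemma}

{\it Proof.} We have $\DF(S,T)=\sup_{\|v\|\leq B}|F(v)|$, where
\[
F(v)=v^\top(\Sigma_S-\Sigma_T)v-2\ip{v}{b_S-b_T}+\E^{(S)}y^2-\E^{(T)}y^2 .
\]
The linear part of $F$ is $(F(v)-F(-v))/2$, and its quadratic part is $(F(v)+F(-v))/2-F(0)$. This gives the first two inequalities. The third is the triangle inequality. \done

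\begin{remark}
For this class, the discrepancy distance of \citet{Mansour09} equals $4B^2\|\Sigma_S-\Sigma_T\|$, which is at most $8\DF(S,T)$. Our lower bounds at $\DF=0$ therefore hold at discrepancy distance zero as well.
\end{remark}

Thus $\DF$ controls second moments and nothing more. It does not record whether a second moment comes from many small inputs or from a few large ones. This distinction determines how accurately the moment can be estimated, and it drives all the results below.

\section{Clipped Estimator}\label{sec:est}

For $a\in\mathbb{R}$, define
\[
\mathrm{clip}(a):=\max\{-1,\min\{1,a\}\},\qquad r(a):=\max\{|a|-1,0\},\qquad\phi(a):=a^2-r(a)^2 .
\]
The Huber function $\phi$ is convex and differentiable, and $|\phi'|\leq2$. By Lemma \ref{lem:clip}, the loss of the clipped prediction is at most $\phi(a)-2ya+y^2$. The first term of this bound needs no labels, so its target mean can be estimated from $\cU$. The mean of the second term depends only on $b_T$, so it can be estimated from a nearby source. Since $\phi$ has no curvature outside $[-1,1]$, we mix in a fraction $\alpha$ of the full quadratic, which may be estimated from a third sample.

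\begin{definition}\label{def:est}
Let $\cL$ be a labeled sample and let $\cC$ be a sample of inputs, called the curvature sample, which may overlap $\cL$ or $\cU$. Given $\alpha\in(0,1]$ and $\mu>0$, put
\[
\widehat J(v):=\frac{1-\alpha}{U}\sum_{i\in\cU}\phi(\ip{v}{x_i})
+\frac{\alpha}{|\cC|}\sum_{i\in\cC}\ip{v}{x_i}^2
-\frac{2}{|\cL|}\sum_{i\in\cL}y_i\ip{v}{x_i},
\]
where the first sum is omitted if $\alpha=1$. The clipped estimator is $\widehat g(x):=\mathrm{clip}(\ip{\widehat v}{x})$, where $\widehat v$ minimizes $\widehat J(v)+\alpha\mu\|v\|^2/|\cC|$ over $\|v\|\leq B$.
\end{definition}

For $\alpha=1$ and $\cC=\cL$, the vector $\widehat v$ is a constrained ridge estimator. For small $\alpha$, any error in the curvature sample, including its distance from the target, is multiplied by $\alpha$.

\section{Minimax Bounds for Representative Domain Adaptation}\label{sec:bounds}

We first bound the risk of the clipped estimator. We then show that these bounds, together with the known target-only bound, cannot be improved.

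\subsection{Upper Bounds}

\begin{theorem}\label{thm:upper}
Let $\cL=\cS(\delta)$ be nonempty. In each case below there is a value of $\mu$, given in the proof and depending only on known quantities, for which the stated bound holds.
\begin{enumerate}
\item[(a)] If $U\geq1$ and $\cC=\cU$, then for every $\alpha\in(0,1]$,
\[
\E\,\Ex(\widehat g)\lesssim\delta+\frac{s(\delta)}{\alpha}+\alpha\frac{B^2}{U}.
\]
\item[(b)] If $U\geq1$ and $\cC=\cS(\delta')$ is nonempty, then for every $\alpha\in(0,1]$,
\[
\E\,\Ex(\widehat g)\lesssim\delta+\frac{s(\delta)}{\alpha}+\alpha\big(\delta'+\rho(N(\delta'))\big).
\]
\item[(c)] If $\alpha=1$ and $\cC=\cL$, then $\E\,\Ex(\widehat g)\lesssim\delta+\rho(N(\delta))$.
\end{enumerate}
\end{theorem}

With the best curvature sample, parts (a) and (b) give $\delta+s(\delta)/\alpha+\alpha\kappa$. The choice $\alpha=\min\{1,\sqrt{s(\delta)/\kappa}\}$ then produces the geometric mean in $\rho_U$.

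\subsection{Matching Lower Bound}

\begin{theorem}\label{thm:main}
For all $d\geq2$, $B\geq1$, $K\geq1$, $N_k\geq1$, $\Delta_k\geq0$ and $N_T,U\geq0$,
\[
\MM\asymp\min\{1,\rho_T,\rho_S,\rho_U\}.
\]
The lower bound holds with labels in $\{-1,1\}$. If $U=0$ or $U\geq\sum_kN_k$, it holds even when the regression function of the target is known to be linear with norm at most $B$.
\end{theorem}

The hard instances have an unknown sign in each of up to $d-1$ coordinates, and one further coordinate is shared by all of them. The signs affect the second moments, so the nearby sources must depend on them. These sources can, however, carry the dependence on large inputs, where it is hard to detect. The target also contains large inputs, which are too rare to be seen in the unlabeled sample. The shared coordinate makes these inputs orthogonal to the benchmark predictor. They therefore change the second moments substantially while costing the benchmark almost nothing.

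\subsection{Bound for Learners with Linear Outputs}

Theorem \ref{thm:main} also gives a point of comparison with existing algorithms.

\begin{corollary}\label{cor:linear}
Every learner that outputs a linear function has worst-case expected excess risk
\[
\gtrsim\min\Big\{1,\ \min_{\delta\geq0}\big\{\delta+\rho\big(N(\delta)+N_T+U\big)\big\}\Big\}.
\]
\end{corollary}

This covers the learner of \citet{Zhang14} for every choice of $\tau$ and ${\bf w}$, including choices that depend on the data. It also covers least squares and ridge regression after any reweighting of individual examples. For all these methods, the additive distance term of \eqref{eq:source} is unavoidable.

\section{Rate of Convergence for Representative Domain Adaptation}\label{sec:rate}

In this section, we compare Theorem \ref{thm:main} with the same-distribution rate. For $N$ examples, that rate is $\min\{1,B/\sqrt N,d/N\}$, as one sees by taking $N_T=N$ and all $\Delta_k\geq1$.

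\subsection{Sources at Distance Zero}

Let all $\Delta_k=0$, let $N_T=0$, and put $N=\sum_kN_k$. Without unlabeled data,
\[
\MM\asymp\min\Big\{1,\frac{B}{\sqrt N},\frac{dB^2}{N}\Big\}.
\]
For $N\leq B^2$, the excess risk is of constant order, even when $d=2$. For $B^2\leq N\leq d^2B^2$, no learner improves on the Hoeffding-type dependence $N^{-1/2}$, although the same-distribution rate is $d/N$ as soon as $N\geq\max\{d,d^2/B^2\}$. For $N\geq d^2B^2$, the two rates differ by the factor $B^2$.

Table \ref{tab:regimes} shows how unlabeled data remove this factor. In its range of parameters, the same-distribution rate is recovered if and only if $U\gtrsim NB^2/d$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
Unlabeled sample size & Order of $\MM$ & Part of Theorem \ref{thm:upper}\\
\hline
$U\leq N/B^2$ & $dB^2/N$ & (c)\\
$N/B^2\leq U\leq N/d$ & $dB/\sqrt{NU}$ & (b)\\
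$N/d\leq U\leq N$ & $B\sqrt d/U$ & (a)\\
$N\leq U\leq NB^2/d$ & $B\sqrt{d/(NU)}$ & (a)\\
$U\geq NB^2/d$ & $d/N$ & (a)\\
\hline
\end{tabular}
\caption{The minimax rate at distance zero, for $N_T=0$, $B^2\geq d$ and $N\geq d^2B^2$.}
\label{tab:regimes}
\end{table}

\subsection{Sources at Different Distances}

Labeled target data enter Theorem \ref{thm:main} only through a minimum. In the worst case, combining them with the other data therefore gains at most a constant factor over using the better of the two parts. The sources and the unlabeled data behave differently.

Let $K=2$, $N_T=0$ and $B\geq n\geq d$. Take a small source with $N_1=n$ and $\Delta_1=0$, and take $U=n$. Take also a large source with $\Delta_2=\Delta\in[d/n,1]$ and $\rho(N_2)\leq\Delta$. Since $\rho(n)\geq B^2/n\geq1$, we have $\kappa\asymp\rho_S\asymp\Delta$, and hence
\[
\MM\asymp\sqrt{d\Delta/n}.
\]
If the large source is removed, then $\MM\asymp1$. If the small source or the unlabeled sample is removed, then $\MM\asymp\Delta$. By Corollary \ref{cor:linear}, a learner with linear outputs has worst-case excess risk $\gtrsim\Delta$ even with all three data sets.

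For $\Delta=1$, the distance of the large source is as large as the trivial bound on the excess risk. Adding this source nevertheless lowers the minimax risk from a constant to the order $\sqrt{d/n}$.

\section{Prior Works}\label{sec:prior}

Bounds with an additive distance term were proved by \citet{BenDavid10}, \citet{Mansour09} and \citet{Zhang14}. The metric $\DF$ is also known as the $\mathcal{Y}$-discrepancy \citep{Mohri12}. \citet{Cortes14} use unlabeled target data in regression to reweight the source sample. For the linear class, Corollary \ref{cor:linear} applies to all the resulting algorithms.

The work closest to ours concerns bounded least squares under the same-distribution assumption. The rate $B/\sqrt N+B^2/N$ is due to \citet{Srebro10}, and the nonlinear predictor of \citet{Forster02} attains $d/N$. \citet{Shamir15} proved the lower bound $\min\{1,(d+B^2)/N,B/\sqrt N\}$ for learners with linear outputs. \citet{VZ23} proved the lower bound $d^{3/2}/N$ for constrained least squares at $B\asymp\sqrt d$, and they discuss the standard upper bound $dB^2/N$. Part (c) of Theorem \ref{thm:upper} is thus a multi-source version of known bounds. The use of rare large inputs in lower bounds comes from these last two papers. Their dependence on $B$ in the fast regime does not extend to nonlinear learners, and they consider neither a change of domain nor unlabeled data.

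Minimax rates for transfer are known under other notions of relatedness. \citet{Hanneke19,Hanneke22} use transfer exponents in classification, and the device of pooling the sources up to a threshold appears in their work. Ordered distances and cumulative sample sizes also appear in the bounds of \citet{Meng26} for confidence intervals. In the covariate shift model of \citet{Kpotufe18}, unlabeled data do not improve the minimax rate. \citet{Kalan20} and \citet{Lei21} study transfer in linear regression, mainly under a linear model for the labels in each domain. \citet{Zhou25} show that labeled source and target samples can together beat either sample alone in nonparametric regression. To our knowledge, no earlier work determines the minimax rate of least squares under constraints on $\DF$, or contains the rate $\rho_U$.

Several tools are borrowed. The function $\phi(a)-2ya$ is the matching loss of the clipping function \citep{Auer95}, and the fact that such losses depend on the labels only through the mean of $yx$ is exploited by \citet{Patrini16}. Our upper bounds use average stability \citep{SSSS10} in a data-dependent norm, as in \citet{Koren15} and \citet{VZ23}, and an exchangeability argument of the kind used by \citet{Mourtada22}. The lower bound uses Assouad's method \citep{Tsybakov09}.

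\section{Conclusion}\label{sec:conc}

In this paper, we have determined the minimax excess risk of bounded linear least squares in representative domain adaptation. Both parts of the bound \eqref{eq:source} change form. The complexity term can be lowered to a fast rate, but in general it reaches the same-distribution rate only when enough target data are available. The distance term is necessarily additive for learners with linear outputs, whereas the clipped estimator pays for a distant curvature sample only through a geometric mean.

Our results hold in expectation and assume that the bounds $\Delta_k$ are known. Bounds with high probability and adaptation to unknown distances are not addressed here.

\newpage
\appendix

\section{Clipping, Stability and Testing Inequalities}\label{app:ineq}

\subsection{Clipping Inequality}

\begin{lemma}\label{lem:clip}
For $a\in\mathbb{R}$ and $|y|\leq1$, we have $(\mathrm{clip}(a)-y)^2\leq\phi(a)-2ya+y^2$.
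\end{lemma}

{\it Proof.} Equality holds for $|a|\leq1$. For $a>1$, the right side minus the left side is $2(a-1)(1-y)\geq0$. The case $a<-1$ is symmetric. \done

\subsection{Stability Inequalities for Multiple Domains}

For a positive definite matrix $\Gamma$, write $\|v\|_\Gamma^2=v^\top\Gamma v$.

\begin{lemma}\label{lem:stab}
Let $(z_i)$ be finitely many independent random variables, not necessarily identically distributed, and let $(z_i')$ be an independent copy. Let $\psi_i(v;z)$ be convex and differentiable in $v$, and bounded together with its gradient on $\|v\|\leq B$. Let $\widehat v$ minimize $\sum_i\psi_i(v;z_i)+\lambda\|v\|^2$ over this ball. Put $F_i(v):=\sum_{l\neq i}\psi_l(v;z_l)+\lambda\|v\|^2$, and suppose that $F_i(v)-\|v\|^2_{\Gamma_i}$ is convex, where $\Gamma_i\succ0$ depends only on $(z_l)_{l\neq i}$. Then
\[
\E\big[\psi_i(\widehat v;z_i')-\psi_i(\widehat v;z_i)\big]\leq\E\|\nabla\psi_i(\widehat v;z_i')\|^2_{\Gamma_i^{-1}} .
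\]
\end{lemma}

{\it Proof.} Let $\widetilde v$ be the minimizer after $z_i$ is replaced by $z_i'$. Put
\[
X:=\|\nabla\psi_i(\widetilde v;z_i)\|_{\Gamma_i^{-1}},\qquad X':=\|\nabla\psi_i(\widehat v;z_i')\|_{\Gamma_i^{-1}} .
\]
Exchanging $z_i$ and $z_i'$ shows that $X$ and $X'$ have the same law. We use, in order, the strong convexity of $F_i$, the two optimality conditions, and the monotonicity of $\nabla\psi_i$:
\begin{align*}
2\|\widehat v-\widetilde v\|^2_{\Gamma_i}
&\leq\ip{\nabla F_i(\widehat v)-\nabla F_i(\widetilde v)}{\widehat v-\widetilde v}\\
&\leq\ip{\nabla\psi_i(\widehat v;z_i)}{\widetilde v-\widehat v}+\ip{\nabla\psi_i(\widetilde v;z_i')}{\widehat v-\widetilde v}\\
&\leq\ip{\nabla\psi_i(\widetilde v;z_i)}{\widetilde v-\widehat v}+\ip{\nabla\psi_i(\widehat v;z_i')}{\widehat v-\widetilde v}
\leq(X+X')\|\widehat v-\widetilde v\|_{\Gamma_i}.
\end{align*}
The same exchange gives $\E\psi_i(\widehat v;z_i)=\E\psi_i(\widetilde v;z_i')$. By convexity,
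\[
\psi_i(\widehat v;z_i')-\psi_i(\widetilde v;z_i')\leq X'\|\widehat v-\widetilde v\|_{\Gamma_i}\leq X'(X+X')/2 .
\]
The expectation of the right side is at most $\E X'^2$. \done

\begin{lemma}\label{lem:lev}
Let $x_1,\dots,x_n$ be independent random vectors in the unit ball of $\mathbb{R}^d$, and let $\mu\geq1$. Put $A:=\mu I+\sum_ix_ix_i^\top$, $A_i:=A-x_ix_i^\top$ and $\overline\Sigma:=n^{-1}\sum_i\E x_ix_i^\top$. Then $A_i^{-1}\preceq2A^{-1}$ and $\E\,\tr(\overline\Sigma A^{-1})\leq2d/n$.
\end{lemma}

{\it Proof.} Since $x_ix_i^\top\preceq I\preceq A_i$, we have $A_i\preceq A\preceq2A_i$. As $x_i$ is independent of $A_i$,
\[
n\,\E\,\tr(\overline\Sigma A^{-1})\leq\sum_i\E\,\tr\big(\E[x_ix_i^\top]A_i^{-1}\big)
=\sum_i\E\,x_i^\top A_i^{-1}x_i\leq2\,\E\sum_ix_i^\top A^{-1}x_i\leq2d .
\]
\done

\subsection{Testing Inequality}

Let $\Hel^2(P,Q):=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the following standard facts. The quantity $\Hel^2$ is at most $2$, is jointly convex, is subadditive over products, and does not increase when we pass to marginals. The total variation distance is at most $\Hel$. Two laws on $\{-1,1\}$ with means $a$ and $-a$ satisfy
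\begin{equation}\label{eq:hel}
\Hel^2=2\big(1-\sqrt{1-a^2}\big)\leq2a^2 .
\end{equation}

\begin{lemma}\label{lem:test}
Let $\sigma$ be uniform on $\{-1,1\}^m$, and let the data have law ${\bf P}_\sigma$ given $\sigma$. Suppose that $\Hel^2({\bf P}_\sigma,{\bf P}_{\sigma'})\leq1/4$ whenever $\sigma$ and $\sigma'$ differ in one coordinate. Then $\E(Y-\sigma_j\gamma)^2\geq\gamma^2/2$ for every $j$, every $\gamma\in\mathbb{R}$ and every (possibly randomized) statistic $Y$.
\end{lemma}

{\it Proof.} Pair each $\sigma$ with its neighbor $\sigma'$ in coordinate $j$. We have $(Y-\gamma)^2+(Y+\gamma)^2\geq2\gamma^2$ and $\int\min\{d{\bf P}_\sigma,d{\bf P}_{\sigma'}\}\geq1/2$. Hence the two conditional expectations sum to at least $\gamma^2$. \done

\section{Proofs of Main Results}\label{app:proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Put $n:=|\cL|$ and $n':=|\cC|$. Set $\delta':=0$ in case (a) and $\delta':=\delta$ in case (c). In case (c), all terms that involve $\cU$ are omitted. We take
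\[
\mu:=\mu_0+\frac{n'(\delta+\delta')}{B^2},\qquad\lambda:=\frac{\alpha\mu}{n'},
\]
where $\mu_0\geq24$ is chosen at the end.

\medskip\noindent{\it Step 1: reduction to a generalization gap.}
For fixed $v$, let $J(v):=\E\widehat J(v)$ and
\[
J_T(v):=\E^{(T)}\big[\phi(\ip{v}{x})+\alpha\,r(\ip{v}{x})^2-2y\ip{v}{x}\big].
\]
Since $(1-\alpha)\phi(a)+\alpha a^2=\phi(a)+\alpha r(a)^2$, Lemma \ref{lem:IPM} gives $|J-J_T|\leq\delta+2\alpha\delta'$ on the ball $\|v\|\leq B$. Let $v_*$ minimize the target risk over this ball, and put
\[
\Omega:=\E\,\E^{(T)}r(\ip{\widehat v}{x})^2 .
\]
We apply Lemma \ref{lem:clip} at $\widehat v$, and the inequality $\phi(a)+\alpha r(a)^2\leq a^2$ at $v_*$. This gives
\[
\E\,\Ex(\widehat g)+\alpha\Omega\leq\E J_T(\widehat v)-J_T(v_*).
\]
By the definition of $\widehat v$, we have $\E\widehat J(\widehat v)\leq J(v_*)+\lambda B^2$. Therefore
\begin{equation}\label{eq:basic}
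\E\,\Ex(\widehat g)+\alpha\Omega\leq3\delta+5\alpha\delta'+\frac{\alpha\mu_0B^2}{n'}+\E\big[J(\widehat v)-\widehat J(\widehat v)\big].
\end{equation}
The term $\alpha\Omega$ on the left is the gain from clipping. It will absorb part of the gap on the right.

\medskip\noindent{\it Step 2: stability.}
Write $\widehat J(v)=\sum_i\psi_i(v;z_i)$, with one term for each observation in $\cU\cup\cC\cup\cL$. An observation that lies in two samples contributes both of its summands to $\psi_i$. Put
\[
A:=\mu I+\sum_{l\in\cC}x_lx_l^\top,\qquad A_i:=\mu I+\sum_{l\in\cC\setminus\{i\}}x_lx_l^\top .
\]
Lemma \ref{lem:stab} applies with $\Gamma_i=(\alpha/n')A_i$. Let $a_i:=\ip{\widehat v}{x_i'}$ and $\eta_i:=x_i'^\top A_i^{-1}x_i'$. The gradient $\nabla\psi_i(\widehat v;z_i')$ is $x_i'$ times a scalar whose square is at most
\[
12\Big(\frac{{\bf 1}_{i\in\cU}}{U^2}+\frac{{\bf 1}_{i\in\cL}}{n^2}+\frac{\alpha^2a_i^2\,{\bf 1}_{i\in\cC}}{n'^2}\Big).
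\]
For $\mathcal{V}\in\{\cU,\cL,\cC\}$, let $\Lambda_{\mathcal{V}}:=|\mathcal{V}|^{-1}\sum_{i\in\mathcal{V}}\E\eta_i$. Summing Lemma \ref{lem:stab} over $i$ gives $\E[J(\widehat v)-\widehat J(\widehat v)]\leq G_1+G_2$, where
\[
G_1:=\frac{12n'}{\alpha}\Big(\frac{\Lambda_{\cU}}{U}+\frac{\Lambda_{\cL}}{n}\Big),\qquad
G_2:=\frac{12\alpha}{n'}\sum_{i\in\cC}\E[a_i^2\eta_i].
\]

\medskip\noindent{\it Step 3: bounds on $G_1$ and $G_2$.}
Clearly $\eta_i\leq1/\mu_0$. Let $\Sigma_{\mathcal{V}}$ be the average of $\E x_ix_i^\top$ over $i\in\mathcal{V}$. By Lemma \ref{lem:IPM},
\[
\Sigma_{\mathcal{V}}\preceq\Sigma_{\cC}+2(\delta+\delta')B^{-2}I .
\]
The vectors $x_i'$ are independent of $A$, and $\tr(A^{-1})\leq d/\mu$. Lemma \ref{lem:lev} and the choice of $\mu$ give
\[
\Lambda_{\mathcal{V}}\leq2\,\E\,\tr(\Sigma_{\mathcal{V}}A^{-1})\leq2\Big(\frac{2d}{n'}+\frac{2(\delta+\delta')d}{B^2\mu}\Big)\leq\frac{8d}{n'} .
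\]
Hence $G_1\leq192\,s(\delta)/\alpha$ in cases (a) and (b), and $G_1\leq12\min\{8d/n,1/\mu_0\}$ in case (c).

We have three bounds on $G_2$. First, $a_i^2\leq B^2$ gives
\begin{equation}\label{eq:G2a}
G_2\leq96\alpha dB^2/n' .
\end{equation}
Second, the inequality $a^2\leq2+2r(a)^2$ and Lemma \ref{lem:IPM} show that the average of $\E a_i^2$ over $\cC$ is at most $2+2\Omega+2\delta'$. Since $\eta_i\leq1/\mu_0$ and $\mu_0\geq24$,
\begin{equation}\label{eq:G2b}
G_2\leq24\alpha/\mu_0+\alpha\Omega+\alpha\delta' .
\end{equation}
Third, if $\cC=\cU$, then each $x_i'$ with $i\in\cC$ is a target input. Since $a_i^2\eta_i\leq2\eta_i+2r(a_i)^2/\mu_0$,
\begin{equation}\label{eq:G2c}
G_2\leq192d/U+\alpha\Omega .
\end{equation}

\medskip\noindent{\it Step 4: choice of $\mu_0$.}
We insert these bounds in \eqref{eq:basic}. In case (a), take $\mu_0=24$ and use \eqref{eq:G2c}. In cases (b) and (c), take $\mu_0=24$ and use \eqref{eq:G2a} if $\rho(n')=dB^2/n'$. Otherwise, take $\mu_0=24+\sqrt{n'}/B$ and use \eqref{eq:G2b}. Any term $\alpha\Omega$ on the right cancels against the left side, and the stated bounds follow. \done

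\subsection{Proof of Theorem \ref{thm:main}: Upper Bound}

The zero predictor has excess risk at most $1$. Theorem \ref{thm:upper}(c) gives $\MM\lesssim\rho_S$. Parts (a) and (b), with $\alpha=\min\{1,\sqrt{s(\delta)/\kappa}\}$, give $\MM\lesssim\rho_U$.

Next, apply part (c) to the labeled target sample, viewed as a source at distance zero. This gives $\MM\lesssim B/\sqrt{N_T}$ whenever $B/\sqrt{N_T}\leq1$. Finally, we use the following result of \citet{Forster02}, in the form stated by \citet[Eq.~(5)]{VZ23}. There is a learner which, given $n$ i.i.d. examples from any distribution on $\mathbb{R}^d\times[-1,1]$, has expected risk at most $\inf_{v\in\mathbb{R}^d}\E(\ip{v}{x}-y)^2+Cd/n$, with $C$ an absolute constant. Hence $\MM\lesssim d/N_T$.

The choice among these learners depends only on known quantities. \done

\subsection{Proof of Theorem \ref{thm:main}: Lower Bound}

We use two small absolute constants. The constant $c_0$ is fixed in Step 4, and $c$ is then taken small enough in terms of $c_0$. We write $X\ll Y$ if $X\leq CcY$, where $C$ depends only on $c_0$. Thus, for small $c$, a relation $X\ll C'X+Y$ with $C'$ depending only on $c_0$ implies $X\ll Y$. Put
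\[
\varepsilon:=c\min\{1,\rho_T,\rho_S,\rho_U\}.
\]
We prove that $\MM\geq\varepsilon/8$.

\medskip\noindent{\it Step 1: coordinates and parameters.}
Define
\[
m:=\min\Big\{d-1,\Big\lfloor\frac{B^2}{36\varepsilon}\Big\rfloor\Big\}\geq1,\qquad
q:=\frac{\varepsilon}{m},\qquad\gamma:=2\sqrt\varepsilon,\qquad R:=\frac{B}{3\sqrt m}.
\]
Then $\gamma\leq R$ and $\gamma^2/(4m)=q$, and $\gamma\leq1/16$ for small $c$. Moreover $q\leq\max\{2\varepsilon/d,72\varepsilon^2/B^2\}$, so $\varepsilon\leq c\rho_T$ gives
\begin{equation}\label{eq:NT}
N_Tq\ll1 .
\end{equation}
Take orthonormal vectors $e_0,\dots,e_m$ in $\mathbb{R}^d$. For $\sigma\in\{-1,1\}^m$, put
\[
u_0:=\frac2Be_0,\qquad u_j:=\frac{2\sqrt m}{B}e_j\quad(1\leq j\leq m),\qquad
v_\sigma:=\frac B2e_0+\frac{B}{2\sqrt m}\sum_{j=1}^m\sigma_je_j .
\]
Then $\|v_\sigma\|\leq B$, $\ip{v_\sigma}{u_0}=1$ and $\ip{v_\sigma}{u_j}=\sigma_j$. We write inputs as $x=\sum_{j=0}^m\xi_ju_j$. Every input below has the form $\xi_0u_0+\xi_ju_j$ for a single $j$, and such an input lies in the unit ball if
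\begin{equation}\label{eq:ball}
|\xi_0|\leq B/3\quad\mbox{and}\quad|\xi_j|\leq R .
\end{equation}
Note that $R\leq B/3$. All labels lie in $\{-1,1\}$, so we specify a label by its conditional mean, and $y^2=1$ in every domain.

Let $n_1:=N(16\varepsilon)$ and $s:=s(16\varepsilon)$. Taking $\delta=16\varepsilon$ in \eqref{eq:rates} gives
\begin{equation}\label{eq:eps}
\varepsilon\ll\rho(n_1),\qquad\varepsilon\ll s+\sqrt{\kappa s}.
\end{equation}
We claim that
\begin{equation}\label{eq:full}
n_1q>c_0\quad\mbox{implies}\quad m=d-1\geq d/2 .
\end{equation}
Indeed, if $n_1\geq1$ and $m<d-1$, then $q\leq72\varepsilon^2/B^2$ and $\varepsilon\ll\min\{1,\rho(n_1)\}\leq2B/\sqrt{n_1}$. Hence $n_1q\ll1$.

\medskip\noindent{\it Step 2: the targets.}
The target $T_\sigma$ has one block for each $1\leq j\leq m$, and block $j$ depends only on $\sigma_j$. The mass outside the blocks is placed at $u_0/8$, with label mean $1/8$. There are three cases.

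\smallskip\noindent{\bf Case 1:} $n_1q\leq c_0$. Block $j$ has mass $1/(4m)$ at $\gamma u_j$, with label mean $\sigma_j\gamma$.

\smallskip\noindent{\bf Case 2:} $n_1q>c_0\geq Uq$. Block $j$ has mass $1/(4m)$. Its input is $tu_0+\gamma u_j$, where $t\in\{-1/8,1/8\}$ has mean $-\sigma_j\gamma$. Given $t$, the label has mean $t+\sigma_j\gamma$.

\smallskip\noindent{\bf Case 3:} $\min\{n_1,U\}\,q>c_0$. Put
\[
h:=\frac{8q\min\{n_1,U\}}{c_0}>8,\qquad p:=\frac{c_0}{8U}\leq\frac qh,\qquad h_T:=\sqrt{\frac{qh}{p}}\geq h .
\]
Block $j$ consists of the block of Case 1 and a {\it rare input} $h_T(u_j-\sigma_ju_0)$ of mass $p$. The rare input is orthogonal to $v_\sigma$. Its label depends on the subcase.
\begin{itemize}
\item {\bf Case 3a:} $U<n_1$. The label is $-\sigma_j$. Here $p=q/h$ and $h_T=h$.
\item {\bf Case 3b:} $U\geq n_1$. The label has mean zero.
\end{itemize}
We check that the rare input satisfies \eqref{eq:ball}. By \eqref{eq:full},
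\[
s\leq\frac{2m}{\min\{n_1,U\}}=\frac{16\varepsilon}{c_0h}.
\]
So \eqref{eq:eps} gives $\varepsilon\ll\sqrt{\kappa s}$, and squaring gives
\begin{equation}\label{eq:eh}
\varepsilon h\ll\kappa .
\end{equation}
Since $\kappa\leq B^2/U$, we get $h_T^2=8\varepsilon hU/(c_0m)\ll B^2/m$. Thus, for small $c$,
\begin{equation}\label{eq:hR}
2h^2\leq2h_T^2\leq R^2 .
\end{equation}

In every case, $\xi_i\xi_j=0$ for $1\leq i<j\leq m$. A direct computation shows that the other moments of $T_\sigma$ are
\begin{equation}\label{eq:moments}
\E\xi_j^2=\nu,\quad\E\xi_0\xi_j=-\sigma_j\theta\nu,\quad\E\xi_jy=\sigma_j\chi,\quad
\E\xi_0^2=m\theta^2\nu+V,\quad\E\xi_0y=W,
\end{equation}
with the following values, where $\pi:=3/4-mp\in[3/4-\varepsilon,3/4]$ in Case 3.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{cccccc}
\hline
Case & $\nu$ & $\theta$ & $\chi$ & $V$ & $W$\\
\hline
1 & $q$ & $0$ & $q$ & $3/256$ & $3/256$\\
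2 & $q$ & $1$ & $0$ & $1/64-\varepsilon$ & $1/64-\varepsilon$\\
3a & $q(1+h)$ & $h/(1+h)$ & $0$ & $\pi/64+\theta\varepsilon$ & $\pi/64+\varepsilon$\\
3b & $q(1+h)$ & $h/(1+h)$ & $q$ & $\pi/64+\theta\varepsilon$ & $\pi/64$\\
\hline
\end{tabular}
\end{center}

We have $\|u_0\|=2/B$, and $\|\sum_{j\geq1}t_ju_j\|\leq2m/B$ whenever all $|t_j|\leq1$. The second-moment matrices of two targets differ by $u_0\omega^\top+\omega u_0^\top$, where $\omega\perp u_0$ and $\|\omega\|\leq4m\nu/B$. This matrix has norm $\|u_0\|\|\omega\|\leq8m\nu/B^2$. The vectors $b_{T_\sigma}$ and $b_{T_{\sigma'}}$ differ by at most $4\varepsilon/B$ in norm. By Lemma \ref{lem:IPM},
\begin{equation}\label{eq:diam}
\DF(T_\sigma,T_{\sigma'})\leq8m\nu+8\varepsilon\leq16m\nu\qquad\mbox{for all }\sigma,\sigma' .
\end{equation}

\medskip\noindent{\it Step 3: the sources.}
Every source with $\Delta_k>16m\nu$ is set equal to $T_{(1,\dots,1)}$. This is allowed by \eqref{eq:diam}, and these sources do not depend on $\sigma$. The remaining sources have total size $n_2:=N(16m\nu)\geq n_1$. In Case 1, we have $n_2=n_1$, and we set them equal to $T_\sigma$.

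Now consider Cases 2 and 3. We have $m\nu=\varepsilon$ in Case 2 and $m\nu\leq2\varepsilon h$ in Case 3. By the definition of $\varepsilon$ and by \eqref{eq:eh}, respectively, $m\nu\ll\rho_S\leq16m\nu+\rho(n_2)$. Hence
\begin{equation}\label{eq:nu}
m\nu\ll\rho(n_2).
\end{equation}
We also have $m\nu/R^2\leq1/4$. This follows from $R\geq\gamma$ in Case 2 and from \eqref{eq:hR} in Case 3.

Each source below consists of $m$ blocks and a {\it filler}, which receives the remaining mass $\pi'\in[3/4,1]$. Given $V',W'\in[1/100,1/60]$, the filler is the input $\sqrt{V'/\pi'}\,u_0$ with label mean $W'/\sqrt{V'\pi'}<1$. It satisfies \eqref{eq:ball}, and it contributes $V'$ to $\E\xi_0^2$ and $W'$ to $\E\xi_0y$. The values of $V'$ and $W'$ that we use do not depend on $\sigma$. They lie at distance $\ll1$ from $[3/256,1/64]$, so they are in the required range.

\smallskip\noindent{\it The source $P_\sigma$.} Block $j$ has mass $\nu/R^2$ and label mean zero. Its input is $tu_0+Ru_j$, where $t\in\{-\beta,\beta\}$ has mean $-\sigma_j\theta R$ and
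\[
\beta:=\begin{cases}\theta R&\mbox{if }n_2\nu/R^2\leq c_0,\\ \sqrt{n_2\nu/c_0}>R&\mbox{otherwise.}\end{cases}
\]
The filler has $V':=V-m\nu(\beta^2/R^2-\theta^2)$ and $W':=W$.

In the first alternative, $\beta\leq B/3$ and $V'=V$. In the second, \eqref{eq:nu} and \eqref{eq:full} give $m\nu\ll mB^2/n_2$. So $\beta^2\ll B^2$, and \eqref{eq:ball} holds. The second alternative also means that $B^2/n_2<9m\nu/c_0$. Hence \eqref{eq:nu} gives $m\nu\ll B/\sqrt{n_2}$, and
\[
0\leq V-V'\leq\frac{m\nu\beta^2}{R^2}=\frac{9n_2(m\nu)^2}{c_0B^2}\ll1 .
\]
Thus $P_\sigma$ is well defined. It has all the moments in \eqref{eq:moments}, except that $\E\xi_jy=0$.

In Cases 2 and 3a, we have $\chi=0$ and hence $\DF(P_\sigma,T_\sigma)=0$. We then set every remaining source equal to $P_\sigma$. In Case 3b, Lemma \ref{lem:IPM} gives $\DF(P_\sigma,T_\sigma)\leq4\varepsilon$. There we use $P_\sigma$ for the sources with $16\varepsilon<\Delta_k\leq16m\nu$, and the following domain for the sources with $\Delta_k\leq16\varepsilon$.

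\smallskip\noindent{\it The source $Q_\sigma$ (Case 3b only).} Block $j$ has mass $q/h=c_0/(8n_1)$ at the input
\[
\sqrt{h(1+h)}\,(u_j-\sigma_j\theta u_0),
\]
with label mean $\sigma_j\sqrt\theta$. This input satisfies \eqref{eq:ball} by \eqref{eq:hR}, and the blocks have total mass $\varepsilon/h\leq1/4$. Block $j$ contributes $\nu$ to $\E\xi_j^2$, $-\sigma_j\theta\nu$ to $\E\xi_0\xi_j$, and $\sigma_jq$ to $\E\xi_jy$. Together, the blocks contribute $m\theta^2\nu$ to $\E\xi_0^2$ and $-\theta\varepsilon$ to $\E\xi_0y$. With the filler $V':=V$ and $W':=W+\theta\varepsilon$, all the moments in \eqref{eq:moments} are matched. Hence $\DF(Q_\sigma,T_\sigma)=0$.

We have now defined, for every $\sigma$, an instance with $\DF(S_k,T_\sigma)\leq\Delta_k$ for all $k$.

\medskip\noindent{\it Step 4: the data reveal little about each sign.}
Let $\sigma$ and $\sigma'$ differ only in coordinate $j$. In each domain, only block $j$ can change, and the masses of its parts stay the same. By joint convexity, $\Hel^2$ is at most the sum, over these parts, of the mass times the value of $\Hel^2$ between the two conditional laws.

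{\it Labeled target data.} In Cases 1 and 3, the input $\gamma u_j$ contributes at most $2\gamma^2/(4m)=2q$ by \eqref{eq:hel}, and the rare input contributes at most $2p\leq2q$. In Case 2, the four values of $(t,y)$ have conditional probabilities
\[
\tfrac14(1-64\sigma_j\gamma t)(1+yt+\sigma_j\gamma y).
\]
Since $\gamma\leq1/16$, changing $\sigma_j$ multiplies each of them by $1+O(\gamma)$. So in every case,
\[
\Hel^2(T_\sigma,T_{\sigma'})\leq C_1q,
\]
where $C_1$ is an absolute constant that does not depend on $c_0$ or $c$. By \eqref{eq:NT}, the labeled target sample contributes at most $C_1N_Tq\ll1$.

{\it Unlabeled data.} They contribute zero in Case 1, at most $C_1Uq\leq C_1c_0$ in Case 2, and at most $2Up\leq c_0$ in Case 3.

{\it Source data.} In Case 1, they contribute at most $C_1n_1q\leq C_1c_0$. For $P_\sigma$, the first alternative gives $\Hel^2\leq2\nu/R^2\leq2c_0/n_2$. By \eqref{eq:hel}, the second gives
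\[
\Hel^2\leq\frac{\nu}{R^2}\cdot\frac{2\theta^2R^2}{\beta^2}\leq\frac{2c_0}{n_2}.
\]
So the examples from $P_\sigma$ contribute at most $2c_0$. Those from $Q_\sigma$ contribute at most $2n_1q/h\leq c_0$.

We now fix $c_0$ so that $(2C_1+4)c_0\leq1/8$, and then take $c$ small. The laws of the complete data satisfy $\Hel^2({\bf P}_\sigma,{\bf P}_{\sigma'})\leq1/4$.

\medskip\noindent{\it Step 5: the excess risk.}
Let $g_\sigma$ be the regression function of $T_\sigma$. Comparing $\widehat g$ with $v_\sigma$ gives
\begin{equation}\label{eq:final}
\Ex(\widehat g)\geq\E^{(T_\sigma)}\big(\widehat g(x)-g_\sigma(x)\big)^2-\E^{(T_\sigma)}\big(\ip{v_\sigma}{x}-g_\sigma(x)\big)^2 .
\end{equation}
We have $g_\sigma(x)=\ip{v_\sigma}{x}$ on the support of $T_\sigma$, except at the rare inputs of Case 3a. So the last term of \eqref{eq:final} is $mp=\varepsilon/h\leq\varepsilon/8$ in Case 3a, and it is zero otherwise.

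Now let $\sigma$ be uniform. In Cases 1 and 3, apply Lemma \ref{lem:test} to $Y=\widehat g(\gamma u_j)$ for each $j$. The first term of \eqref{eq:final} then has mean at least
\[
m\cdot\frac{1}{4m}\cdot\frac{\gamma^2}{2}=\frac\varepsilon2 .
\]
In Case 2, each of the $2m$ inputs $tu_0+\gamma u_j$ has mass at least $(1-8\gamma)/(8m)\geq1/(16m)$ under every $T_\sigma$. Apply Lemma \ref{lem:test} to $Y=\widehat g(tu_0+\gamma u_j)-t$. The first term then has mean at least
\[
2m\cdot\frac{1}{16m}\cdot\frac{\gamma^2}{2}=\frac\varepsilon4 .
\]
In every case, some $\sigma$ therefore has $\E\,\Ex(\widehat g)\geq\varepsilon/8$.

Finally, Case 3a cannot occur if $U=0$ or $U\geq\sum_kN_k$. This proves the last statement of the theorem. \done

\subsection{Proof of Corollary \ref{cor:linear}}

Consider a second problem that has no target data, has the same $K$ sources, and has one more source $S_0$ of size $N_T+U$ with $\Delta_0=0$. (If $N_T+U=0$, the two problems are the same and Theorem \ref{thm:main} applies directly.) By Theorem \ref{thm:main}, the minimax risk of the second problem has the order displayed in the corollary.

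Given a learner with linear outputs for the original problem, run it on the second problem, using the examples from $S_0$ as its labeled and unlabeled target data. Since $\DF(S_0,T)=0$, the domains $S_0$ and $T$ have the same second moments of $(x,y)$. Hence $\DF(S_k,S_0)=\DF(S_k,T)\leq\Delta_k$, and every linear function has the same excess risk under $S_0$ as under $T$. A hard instance of the second problem therefore gives an equally hard instance of the original problem, with target $S_0$. \done

\end{document}
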